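# Restricted isometry guarantees for alternating direction algorithms with arbitrarily long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three compressed sensing algorithms of Song and Xia: *iterative alternating direction* (IAD), its normalized version (NIAD) and *alternating direction pursuit* (ADP). Their known guarantees are empty when the memory parameter $\gamma$ is below $0.41$, although the reported experiments use $\gamma=0.1$. We give guarantees for every $\gamma>0$. Firstly, NIAD and unit-step IAD converge linearly and stably if $\delta_{2s}\le 1/15$, for all $\gamma\in(0,1]$, and we determine exactly the step sizes for which IAD has a restricted isometry guarantee. Secondly, we find the exact threshold of IAD in terms of $\delta_{3s}$ on a range of parameters. It reaches $0.6276$, above the best known bound $0.618$ for iterative hard thresholding. Finally, the threshold of ADP is positive for every $\gamma$ but has exact order $\gamma$ as $\gamma\to0$, so no uniform guarantee exists for ADP.

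## I. Introduction

Compressed sensing (CS) [1], [2] seeks an $s$-sparse vector $x\in\mathbb R^n$ from measurements $y=Ax\in\mathbb R^m$ with $m\ll n$. The natural decoder
$$\min\|z\|_0\quad\text{s.t.}\quad Az=y$$
is NP-hard. Tractable decoders are usually compared by how large a restricted isometry constant $\delta_t$ they tolerate.

One approach is $\ell_1$ minimization, which succeeds if $\delta_{3s}<\sqrt{2/3}$ [3]. Cheaper alternatives are iterative hard thresholding (IHT) [4], normalized IHT [5] and hard thresholding pursuit (HTP) [6]. Foucart [6] proved that $\delta_{3s}<1/\sqrt3$ suffices for IHT and HTP. Zhao and Luo [7] raised the bound for IHT to $(\sqrt5-1)/2\approx0.618$, and Xie [8] gave conditions on $\delta_{2s}$. The bounds on $\delta_{3s}$ for the heavy-ball and scaled-gradient variants in [9], [10] do not exceed $(\sqrt5-1)/2$.

Song and Xia [11] adapted the linearized alternating direction method of multipliers (ADMM) of [12] to $\ell_0$ regularization. The resulting algorithms IAD, NIAD and ADP remember past residuals with discount factor $1/(1+\gamma)$. Let $\mu$ be the step size and $\kappa=|1-\gamma|/(2\gamma)$. The conditions of [11, Theorem 1] for IAD and ADP are, respectively,
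$$|1-\mu|+\mu\delta_{3s}+\mu(1+\delta_{3s})\kappa<\frac1{\sqrt3},\qquad \sqrt2\,\big(\delta_{3s}+(1+\delta_{3s})\kappa\big)<\sqrt{1-\delta_{3s}^2}.\tag{1}$$
The first, like the condition for NIAD, forces $\gamma>2\sqrt3-3\approx0.464$. The second forces $\gamma>\sqrt2-1$. We know of no later improvement. The nonconvex ADMM theory of Barber and Sidky [13] treats sums of convex and differentiable terms, which excludes a sparsity constraint.

In this paper we remove the restriction on $\gamma$ without changing the algorithms. We first prove conditions on $\delta_{2s}$ for IAD and NIAD that do not deteriorate as $\gamma\to0$. We then weaken the first condition in (1) and obtain an exact threshold beyond $0.618$. Finally, we weaken the second condition in (1) and show that the new one has the optimal order in $\gamma$.

Several tools are borrowed. Quadratic constraints, frequency-domain estimates and exponential weighting come from control theory [14], [15]. The basic thresholding and least squares estimates follow [6]. Inequality (16) is a weighted form of the relative concavity bound of Liu and Barber [16], and Lemma 3 uses the Halmos dilation [17]. The favorable sign of gradients accumulated on missed coordinates is also used by Mohamed et al. [18].

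*Notations:* For an index set $U$, $\overline U$ is its complement, $1_U$ its indicator vector, $w_U$ the restriction of $w$ to $U$ and $A_U$ the column submatrix. We put $G=A^TA$, $E=G-I$ and
$$b=\frac1{1+\gamma},\qquad\epsilon=b-\frac12,\qquad\nu=\frac3{2(1+b)},\qquad\text{so that}\quad\kappa=\frac{|\epsilon|}{1-b}.$$
We use the general CS model
$$y=Ax_S+e',\tag{2}$$
where $S$ indexes $s$ largest entries of $x$ in magnitude, and $e'$ is the sum of $Ax_{\overline S}$ and the measurement noise.

## II. Reformulation of the iterations

### A. A common form of IAD, NIAD and ADP

Let $x(0)$ be $s$-sparse. Define $c(k)=y-Ax(k)$ and
$$p(0)=\tfrac12c(0),\qquad p(k)=b\,p(k-1)+c(k)-\tfrac12c(k-1).$$
For $k\ge1$ this gives
$$p(k)=c(k)+\epsilon\sum_{i=1}^{k-1}b^{k-1-i}c(i)-\frac{1-b}2b^{k-1}c(0),\tag{3}$$
so $A^Tp(k)$ is the search direction of [11]. For $k=0,1,\dots$, the algorithms take the following steps.

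1. Set $z(k+1)=x(k)+\mu_{k+1}A^Tp(k)$.
2. Let $S(k+1)$ index $s$ largest entries of $z(k+1)$ in magnitude, with ties broken arbitrarily.
3. IAD and NIAD set $x(k+1)=z(k+1)_{S(k+1)}$. ADP takes the least squares solution supported on $S(k+1)$.

IAD uses $\mu_k=\mu$ and ADP uses $\mu_k=1$. NIAD uses $\mu_k=\|w\|_2^2/\|Aw\|_2^2$, where $w$ is an $s$-sparse restriction of the search direction (we take $\mu_k=1$ if $w=0$). For NIAD we need only $|1/\mu_k-1|\le\delta_s$, and we set $\mu=1$ in all formulas.

### B. The error system of IAD and NIAD

For a sequence of vectors $w=(w(1),\dots,w(K))$, let $\|w\|^2=\sum_k\|w(k)\|_2^2$, with the corresponding inner product. Let $q$ be the delay operator, with $(qw)(1)=0$. A power series $F(q)$ with absolutely summable coefficients acts by convolution and commutes with constant matrices. By Parseval's identity,
$$\|Fw\|\le\|F\|_\infty\|w\|,\qquad\langle w,Fw\rangle=\int\operatorname{Re}F\;\|\hat w\|_2^2,\qquad\hat w(q)=\sum_kw(k)q^k.$$
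The supremum and the normalized integral are taken over $|q|=1$. Define
$$\Delta=1-q,\qquad W=W_b=\frac{q(1-q/2)}{1-bq}=q+\epsilon\sum_{j\ge2}b^{j-2}q^j,\qquad M=\Delta+\mu W.$$

Let $h(k)=x_S-x(k)$, $v=h_S$, $u=h_{\overline S}$ and $\xi(k)=z(k)-x(k)$. By (2) and (3),
$$\xi(k)=(\Delta h)(k)+\mu_kG(Wh)(k)+\psi(k),\tag{4}$$
where $\psi$ collects the terms containing $h(0)$ and $e'$. Moreover,
$$\|u(k)\|_0\le s,\qquad\langle\xi(k),u(k)\rangle=0,\qquad\|\xi(k)_S\|_2\le\|u(k)\|_2.\tag{5}$$
Indeed, $\xi(k)$ vanishes on $S(k)$, $\xi(k)_S=z(k)_{S\setminus S(k)}$ and $u(k)=-z(k)_{S(k)\setminus S}$.

Call any pair $(h,\psi)$ *admissible* if the sequence $\xi$ defined by (4) satisfies (5). We say that the system has *gain* $\Gamma$ if $\|h\|\le\Gamma\|\psi\|$ for every $K$ and every admissible pair.

**Lemma 1.** *Suppose that $\delta_{2s}\le1$, $0<\mu_k\le3$ and the system has gain $\Gamma$. Then, for all $k$,*
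$$\|x_S-x(k)\|_2\le C\big(r^k\|x_S-x(0)\|_2+\|e'\|_2\big),\tag{6}$$
*where $C$ and $r<1$ depend only on $\Gamma$ and $\gamma$. If $\gamma\le1$ and the same gain holds with any $b'\in[1/2,1)$ in place of $b$, then*
$$\|x_S-x(k)\|_2\le C\big((1+c_0\gamma)^{-k}\|x_S-x(0)\|_2+\gamma^{-3/2}\|e'\|_2\big),\tag{7}$$
*where $C$ and $c_0>0$ depend only on $\Gamma$.*

## III. Theoretical analysis

We state the results here and prove them in the supplementary.

**Definition 1** ([2]). The restricted isometry constant $\delta_t$ is the least $\delta$ such that $\big|\|Aw\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all $t$-sparse $w$.

Whenever we assert (6), it holds for all $x$, $e'$ and $s$-sparse $x(0)$. Its constants depend only on $\gamma$, $\mu$ and the assumed bound on the isometry constant.

**Theorem 1.** *Let $\gamma>0$, $\bar\mu=\dfrac2\nu=\dfrac{4(2+\gamma)}{3(1+\gamma)}$ and $\rho_0=\min\{\mu/4,\;2-\mu\nu\}$.*

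*(a) If $0<\mu<\bar\mu$ and $\delta_{2s}\le\rho_0^2/8$, then IAD and NIAD satisfy (6).*

*(b) If $\gamma\le1$ and $\delta_{2s}\le1/15$, then NIAD and IAD with $\mu=1$ satisfy (7) with absolute constants. The same holds for IAD with $\mu=1/3$ if $\gamma\le1$ and $\delta_{2s}\le1/55$.*

*(c) If $\mu\ge\bar\mu$, then IAD started at zero fails to converge to any nonzero $s$-sparse signal, even for $A=I$ and $e'=0$.*

Thus IAD has a restricted isometry guarantee if and only if $\mu<\bar\mu$. For $\mu\le8/7$, the condition in (a) reads $\delta_{2s}\le\mu^2/128$ for all $\gamma>0$. For short memory, much larger constants are possible.

**Theorem 2.** *Let $\delta_{3s}\le\delta$.*

*(a) IAD satisfies (6) if $\Theta=1-|1-\mu|-\mu\kappa$ is positive and*
$$\delta<\frac{\sqrt{1+4\Theta^2}-1}{2\mu(1+\kappa)}.$$

*(b) Let $14/15\le\gamma<1$ and $0<\mu\le1$. IAD satisfies (6) if*
$$\delta<\delta^*:=\sqrt{1+\Big(\frac{\gamma}{\mu(1+\gamma)}\Big)^2}-\frac{\gamma}{\mu(1+\gamma)}.$$
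*This is sharp. For every $s$ there is a noiseless instance with $\delta_{3s}=\delta^*$ on which IAD stays forever at an incorrect $s$-sparse starting point.*

Part (a) contains the first condition in (1). To see this, put $\beta=\delta\mu(1+\kappa)$. That condition says $\Theta>\beta+1-1/\sqrt3$. It forces $\beta<0.58$, and hence
$$\Theta^2>\beta^2+0.84\beta+0.17>\beta^2+\beta,$$
which gives (a). For $\mu=1$, the threshold in (b) exceeds $(\sqrt5-1)/2$ on the whole range. At $\gamma=14/15$ it equals $(\sqrt{1037}-14)/29=0.62767\ldots$

**Theorem 3.** *(a) For every $\gamma>0$, ADP satisfies (6) if $\delta_{3s}\le\delta<1$ and*
$$\sqrt2\,\delta\Big(\frac1{\sqrt{1-\delta^2}}+\kappa\Big)<\chi:=\min\Big\{1,\frac{1+\gamma}{2\gamma}\Big\}.\tag{8}$$

*(b) For every sufficiently small $\gamma$ there are $s$, a matrix with $\delta_{3s}<14\gamma$ and an $s$-sparse signal such that ADP, started at zero with exact measurements, never selects the correct support.*

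Since $\chi\ge1-\kappa$, the second condition in (1) implies (8). As $\gamma\to0$, the threshold of ADP lies between $(\sqrt2-o(1))\gamma$ and $14\gamma$.

The matrices in our counterexamples are square. A direct sum with a wide matrix of no larger isometry constant makes the examples of Theorems 2 and 3 underdetermined without changing the iterates.

**Corollary 1.** *Let $x$ have exactly $s$ nonzero entries, the smallest of magnitude $x_{\min}$, and let $e'=0$. Under Theorem 1(b), $S(k)=S$ for all $k\ge1$ with*
$$k>\frac{\ln(C\|x-x(0)\|_2/x_{\min})}{\ln(1+c_0\gamma)}.$$

## IV. Comparison of the bounds

Table I evaluates the conditions, with decimals rounded down. Its first four rows are the settings tested in [11]. We report no new experiments.

**Table I.** Sufficient conditions for stable linear convergence.

| Algorithm | $\gamma$ | Theorem 1 of [11] | This paper |
|---|---|---|---|
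| IAD, $\mu=1$ | $0.1$ | none | $\delta_{2s}\le1/15$ |
| IAD, $\mu=1/3$ | $0.1$ | none | $\delta_{2s}\le1/55$ |
| NIAD | $0.1$ | none | $\delta_{2s}\le1/15$ |
| ADP | $0.1$ | none | $\delta_{3s}\le0.128$ |
| ADP | $1/2$ | $\delta_{3s}\le0.133$ | $\delta_{3s}\le0.438$ |
| IAD, $\mu=1$ | $14/15$ | $\delta_{3s}\le0.522$ | $\delta_{3s}<0.62767\ldots$ (sharp) |

For NIAD with $\gamma$ near $1$, the condition of [11] allows a larger constant at order $3s$, so there the two results complement each other.

## V. Conclusions

All three algorithms have restricted isometry guarantees for every $\gamma>0$. The guarantees are uniform in $\gamma$ for IAD and NIAD, while the least squares step of ADP forces a threshold of order $\gamma$. A short memory takes IAD past the best known bound on $\delta_{3s}$ for IHT. We do not claim that $1/15$ is optimal, and the exact threshold of IAD for small $\gamma$ remains open.

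## Supplementary: proofs of the lemmas and theorems

We use two standard estimates [6]:

- $\|(Ew)_U\|_2\le\delta_t\|w\|_2$ if $|U\cup\operatorname{supp}w|\le t$;
- $\|(A^Tc)_U\|_2\le\sqrt{1+\delta_t}\,\|c\|_2$ if $|U|\le t$.

### A. Proof of Lemma 1

Put $\iota_1=1/2$ and $\iota_k=-(1-b)b^{k-2}/2$ for $k\ge2$. By (3),
$$\psi(k)=-1_{\{k=1\}}h(0)+\mu_kA^T\big(\iota_kc(0)+(W\mathbf 1)(k)\,e'\big),\qquad|(W\mathbf 1)(k)|\le1+\kappa.$$
The conditions (5) involve only coordinates in $S\cup S(k)$, so we may restrict $\psi(k)$ to this set.

For $r\in(b,1)$, let a tilde denote multiplication of the $k$th term by $r^{-k}$. With an absolute constant $C_1$,
$$\|\tilde\psi\|\le C_1\Big[\frac1r\Big(1+\frac{1-b}{r-b}\Big)\big(\|h(0)\|_2+\|e'\|_2\big)+\frac{(1+\kappa)r^{-K}}{\sqrt{1-r^2}}\|e'\|_2\Big].$$
This weighting preserves (5) and replaces $q$ by $q/r$ in (4). Hence $(\tilde h,\psi')$ is admissible for the parameter $b'$, where $\psi'(k)$ is the restriction to $S\cup S(k)$ of the $k$th term of
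$$\tilde\psi+(1-1/r)q\tilde h+\mu_kG\big(W_b(q/r)-W_{b'}(q)\big)\tilde h.$$
Each $\tilde h(j)$ is $2s$-sparse. Writing $|\cdot|_1$ for the sum of the absolute values of the coefficients, we get
$$\|\psi'\|\le\|\tilde\psi\|+\omega\|\tilde h\|,\qquad\omega=1/r-1+6\,|W_b(q/r)-W_{b'}(q)|_1.$$
If $\Gamma\omega\le1/2$, then $\|h(K)\|_2\le r^K\|\tilde h\|\le2\Gamma r^K\|\tilde\psi\|$.

For (6), take $b'=b$ and $r$ close to $1$. For (7), take $1/r=1+c_0\gamma$ with $c_0\le1/2$, and $b'=b/r$. Then
$$W_b(q/r)-W_{b'}(q)=\frac{(r^{-1}-1)q-(r^{-2}-1)q^2/2}{1-b'q},\qquad1-b'=\frac{(1-c_0)\gamma}{1+\gamma}.$$
This gives $\omega\le61c_0$, so $c_0$ can be chosen in terms of $\Gamma$ alone. Finally, $(1-b)/(r-b)\le3$, $1+\kappa\le1/\gamma$ and $1-r^2\ge2c_0\gamma/3$, which yields (7). ∎

### B. Lemma 2 and its proof

For $|q|=1$, put $\sigma=|1-q|^2/4\in[0,1]$, so that $\operatorname{Re}\Delta=2\sigma$.

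**Lemma 2.** *For all $b\in(0,1)$ we have $\operatorname{Re}W\ge\frac14(1-\sigma)-\nu\sigma$. If $\mu=1$ and $b\ge1/2$, then $\|W/M\|_\infty\le2.06$ and $\|\Delta/M\|_\infty\le2.31$.*

*Proof.* From $W=q+\epsilon b^{-2}\big((1-bq)^{-1}-1-bq\big)$ we obtain
$$\operatorname{Re}W=X(\sigma):=\frac{1-2\sigma}{2b}+\frac{\epsilon}{2b^2}\Big(\frac{1-b^2}{(1-b)^2+4b\sigma}-1\Big),\tag{9}$$
with $X(0)=1/(2(1-b))$ and $X(1)=-\nu$. For $b\le1/2$, $X$ is concave and the first claim follows from the endpoint values. For $b\ge1/2$, $X$ is convex and lies above its tangent at $1$,
$$L_1(\sigma)=\nu_+(1-\sigma)-\nu\sigma,\qquad\nu_+=\frac{9-4b-b^2}{2(1+b)^3}\ge\frac14.\tag{10}$$

Now let $\mu=1$ and $b\ge1/2$, so $\nu\le1$. Then $|M|\ge\operatorname{Re}M\ge(1+3\sigma)/4\ge\sqrt{3\sigma}/2$, and $|\Delta/M|\le4/\sqrt3<2.31$. Direct expansion gives
$$\Big|\frac WM\Big|^2=\frac{1+8\sigma}{1+8\sigma-8\sigma\,\epsilon(5-2\epsilon-8\sigma)}.$$
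If $\sigma\ge3/8$, then $\epsilon(5-2\epsilon-8\sigma)\le1/2$ and the ratio is at most $2$. If $\sigma\le3/8$, this expression increases with $\epsilon\in[0,1/2]$, so the ratio is at most
$$\frac{1+8\sigma}{1-8\sigma+32\sigma^2}\le2+\sqrt5<2.06^2.\qquad∎$$

### C. Proof of Theorem 1

Let $0<\mu<\bar\mu$ and $\delta_{2s}\le\delta<1$. By Lemma 2,
$$\operatorname{Re}M\ge\tfrac\mu4(1-\sigma)+(2-\mu\nu)\sigma\ge\rho_0>0\tag{11}$$
on the unit circle. Hence $\operatorname{Re}M\ge\rho_0$ on the closed disc, and $1/M$ is a summable power series with $\|1/M\|_\infty\le1/\rho_0$. Put $\Phi=\mu W/M$, take $\tau_0\ge\|\Phi\|_\infty$ and $\tau_1\ge\|1-\Phi\|_\infty$, and define
$$\rho(\delta)=\min_{0\le t\le2}\Big\{\frac{\mu(1-\delta)}4-\delta t+\frac{2-\mu(1+\delta)(\nu+1/4)}4\,t^2\Big\}.$$
We first show that the gain is finite if
$$\delta(\tau_0+\tau_1)<1\quad\text{and}\quad\rho(\delta)>\frac{\delta(1+2\delta)\tau_0}{1-\delta(\tau_0+\tau_1)}.\tag{12}$$

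*Step 1: splitting the memory.* Let $(h,\psi)$ be admissible, and let $\Sigma$ multiply the $k$th term by $\mu/\mu_k\in[1-\delta,1+\delta]$. Decompose
$$Au(k)=A_Sf(k)+u^\perp(k),\qquad A_S^Tu^\perp(k)=0.$$
Then $u^\perp=A(u-f)$ and $f=(E(u-f))_S$. Since $u(k)-f(k)$ is $2s$-sparse,
$$\|u^\perp\|^2\ge(1-\delta)\|u\|^2,\qquad\|f\|\le\frac{\delta}{\sqrt{1-\delta^2}}\|u\|.$$
With $\Lambda=A_S^TA_S$, the rows of (4) indexed by $S$ give
$$d:=\mu\Lambda W(v+f)=\Sigma(\xi_S-\Delta v-\psi_S).\tag{13}$$
Apply $\Sigma$ to (4) and take the inner product with $u$. By (5),
$$\langle u,\Sigma\Delta u\rangle+\mu\langle u^\perp,Wu^\perp\rangle=-\langle f,d\rangle-\langle u,\Sigma\psi\rangle.\tag{14}$$

*Step 2: the left side of (14).* Choose $t\in[0,2]$ with $t^2\|u\|^2=\int4\sigma\|\hat u\|_2^2$. This is the sum of the squared increments of $u$ extended by zero. Then $\langle u,\Delta u\rangle=t^2\|u\|^2/2$ and $\|\Delta u\|\le t\|u\|$, so
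$$\langle u,\Sigma\Delta u\rangle\ge(t^2/2-\delta t)\|u\|^2.$$
The increments of $u$ are $2s$-sparse, and $u^\perp$ is a fixed orthogonal projection of $Au$. The squared increments of $u^\perp$ therefore sum to at most $(1+\delta)t^2\|u\|^2$. By Lemma 2,
$$\langle u^\perp,Wu^\perp\rangle\ge\tfrac14\big(1-\delta-(\nu+\tfrac14)(1+\delta)t^2\big)\|u\|^2.$$
So the left side of (14) is at least $\rho(\delta)\|u\|^2$.

*Step 3: the right side of (14).* Eliminating $v$ from (13) gives
$$\Delta\Lambda^{-1}d+\mu W\Sigma^{-1}d=\mu W(\xi_S-\psi_S+\Delta f).$$
Write $d=(1-\delta^2)d'$, $(1-\delta^2)\Lambda^{-1}=I+Y_1$ and $(1-\delta^2)\Sigma^{-1}=I+Y_2$. Then $\|Y_1\|,\|Y_2\|\le\delta$ and
$$d'=\Phi(\xi_S-\psi_S+\Delta f-Y_2d')-(1-\Phi)Y_1d'.$$
Using $\|\xi_S\|\le\|u\|$, we obtain
$$\|d\|\le(1-\delta^2)\,\tau_0\,\frac{\|u\|+2\|f\|+\|\psi\|}{1-\delta(\tau_0+\tau_1)}.$$
Substitution in (14) yields
$$\rho(\delta)\|u\|^2\le\delta\tau_0\,\frac{(1+2\delta)\|u\|^2+\|u\|\|\psi\|}{1-\delta(\tau_0+\tau_1)}+2\|u\|\|\psi\|.$$
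Under (12), the norms of $u$, $\xi_S$, $f$ and $d$ are thus bounded by a constant times $\|\psi\|$. So is the norm of $v$, because
$$M(v+f)=\xi_S-\psi_S-\Sigma^{-1}d+\Delta f+\Lambda^{-1}d.$$
The resulting gain depends only on $\delta$, $\tau_0$, $\tau_1$, $\rho_0$ and a lower bound for the margin in (12).

*Part (a).* We have $\rho(0)=\rho_0\le1/2$, $\mu<8/3$ and $\mu\nu<2$. For $\delta=\rho_0^2/8$ it follows that $\rho(\delta)\ge\rho_0-6\delta\ge5\rho_0/8$. By (11) we may take $\tau_1=2/\rho_0$ and $\tau_0=5/(2\rho_0)$. Then $\delta(\tau_0+\tau_1)\le9/32$, and the fraction in (12) is at most $85\rho_0/184<5\rho_0/8$. Lemma 1 gives (6).

*Part (b).* The following values are valid for all $b\in[1/2,1)$.

| $\mu$ | $\delta$ | $\tau_0$ | $\tau_1$ | $\rho(\delta)$ at least | Fraction in (12) at most |
|---|---|---|---|---|---|
| $1$ | $1/15$ | $2.06$ | $2.31$ | $0.226$ | $0.220$ |
| $1/3$ | $1/55$ | $3.76$ | $2.76$ | $0.0816$ | $0.0804$ |

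The first row uses Lemma 2. In the second, (11) gives $|M|\ge(1+19\sigma)/12$, so $|1-\Phi|\le12/\sqrt{19}<2.76$. The bounds on $\rho(\delta)$ follow by using $\nu\le1$ and minimizing over all real $t$. The gain is therefore an absolute constant, and Lemma 1 gives (7).

*Part (c).* All $z(k)$ are supported in $S$, so thresholding has no effect. Hence $h(k)=a_kx$, where $a_0=1$, $a_1=1-\mu/2$, and $a_k$ obeys the linear recurrence with characteristic polynomial
$$P(z)=(z-1)(z-b)+\mu(z-\tfrac12).$$
Since $P(-1)\le0$, there is a root $z_1\le-1$. The other root $z_2$ differs from $a_1$, because $P(a_1)=\frac\mu2(b-\frac\mu2)\ne0$. Thus $a_{k+1}-z_2a_k=z_1^k(a_1-z_2)$ does not tend to zero. ∎

### D. Lemma 3 and its proof

The vector $(Wh)(k)$ may be dense. The next lemma nevertheless needs only the isometry constant of order $3s$.

**Lemma 3.** *Consider IAD. Let $\delta_{3s}<\delta<1$, $0<\theta<1$ and $\zeta=\frac\mu2(\theta W+\overline W/\theta)$. Suppose that*

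*(i) $|1-a|+a\kappa<1-\theta/2$ for $a=\mu(1\pm\delta)$;*

*(ii) $\operatorname{Re}M-\theta/2>\delta|\zeta|$ on the unit circle.*

*Then the system has a finite gain depending only on $\mu,\gamma,\delta,\theta$.*

*Proof.* Choose $t>\theta/2$ such that (i) and (ii) hold with $t$ in place of $\theta/2$. Note that
$$|\zeta|^2=\mu^2X^2+\Big(\frac{1-\theta^2}{2\theta}\Big)^2\mu^2|W|^2.\tag{15}$$
Relative to $S$ and $\overline S$, write
$$E=\begin{pmatrix}E_0&B\\B^T&E_1\end{pmatrix},\qquad D=\begin{pmatrix}\theta^2I&0\\0&I\end{pmatrix}.$$
For an admissible pair, (5) gives
$$\langle Dh,\xi\rangle=\theta^2\langle v,\xi_S\rangle\le\theta^2\|v\|\|u\|\le\tfrac\theta2\langle Dh,h\rangle.\tag{16}$$
It suffices to prove that
$$Q:=\langle Dh,(M-t+\mu EW)h\rangle\ge0.$$
Indeed, (4) and (16) then give $(t-\theta/2)\theta^2\|h\|\le\|\psi\|$.

Define
$$R=(\delta^2I-E_0^2)^{1/2},\qquad u'=R^{-1}Bu,\qquad h'=(v,u'),\qquad E'=\begin{pmatrix}E_0&R\\R&-E_0\end{pmatrix}.$$
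Let $Q'$ be the expression $Q$ formed with $h'$ and $E'$. We show that $Q\ge Q'\ge0$.

By Parseval's identity, with $w=D^{1/2}\widehat{h'}$,
$$Q'=\int w^*(\operatorname{Re}M-t+Z)w,\qquad Z=\begin{pmatrix}\mu XE_0&\zeta R\\\bar\zeta R&-\mu XE_0\end{pmatrix}.$$
Since $R$ commutes with $E_0$, the matrix $Z^2$ is block diagonal with blocks $\mu^2X^2E_0^2+|\zeta|^2R^2$. By (15), $\|Z\|\le\delta|\zeta|$. Hence (ii) gives $Q'\ge0$.

Next put
$$N_\pm=\delta I\pm E_1-B^T(\delta I\pm E_0)^{-1}B,\qquad F_\pm=\Delta-t+\mu(1\pm\delta)W.$$
Because $Ru'=Bu$, the terms containing $v$ cancel in $Q-Q'$. For $Y=E_1$ and $Y=-E_0$, use the identity
$$M-t+\mu YW=\frac{(\delta I+Y)F_++(\delta I-Y)F_-}{2\delta}.$$
Together with $R^{-1}(\delta I\mp E_0)R^{-1}=(\delta I\pm E_0)^{-1}$, it gives
$$Q-Q'=\frac1{2\delta}\sum_\pm\langle u,N_\pm F_\pm u\rangle.$$

The matrices $\delta I\pm E$ are positive definite on every set of at most $3s$ coordinates. Their Schur complements $N_\pm$ are therefore nonnegative on $2s$-sparse vectors. Applying this to $u(k)+u(j)$ and $u(k)-u(j)$ yields
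$$2|\langle u(k),N_\pm u(j)\rangle|\le\langle u(k),N_\pm u(k)\rangle+\langle u(j),N_\pm u(j)\rangle.$$
The constant coefficient of $F_\pm$ is $1-t$. Its other coefficients have absolute sum $|1-a|+a\kappa$, where $a=\mu(1\pm\delta)$. By (i), $\langle u,N_\pm F_\pm u\rangle\ge0$. ∎

### E. Proof of Theorem 2

Both conditions are strict, so we may enlarge $\delta$ slightly and assume $\delta_{3s}<\delta$. By Lemmas 1 and 3, it is enough to verify (i) and (ii).

*Part (a).* With $\beta=\delta\mu(1+\kappa)$, the hypothesis is $\sqrt{\beta(1+\beta)}<\Theta$. It implies $\delta<1$, because $\Theta\le\mu$. For $\theta=\sqrt{\beta/(1+\beta)}$,
$$\frac\theta2+\beta\le\frac\theta2+\beta\,\frac{1+\theta^2}{2\theta}=\sqrt{\beta(1+\beta)}<\Theta.$$
Now (i) follows from $|1-a|+a\kappa\le1-\Theta+\beta$. Condition (ii) follows from $\operatorname{Re}M\ge\Theta$ and $|W|\le1+\kappa$.

*Part (b), sufficiency.* Take $\theta=\delta^*$. Then
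$$\mu X(0)=\mu(1+\kappa)=\frac\theta{1-\theta^2},\qquad\frac12<b\le\frac{15}{29},\qquad\kappa\le\frac1{28},\qquad\theta<0.6277.$$
The left side of (i) is $\max\{a(1+\kappa)-1,\;1-a(1-\kappa)\}$, and
$$\frac\theta{1+\theta}<a(1+\kappa)<\frac\theta{1-\theta}.$$
The first entry of the maximum is below $1-\theta/2$ because $\theta^2-7\theta+4>0$. The second is below it because $\frac{1-\kappa}{1+\kappa}\ge\frac{27}{29}>\frac{1+\theta}2$.

Since $|W|\le X(0)$, formula (15) gives $|\zeta|^2\le\mu^2X^2+1/4$. As $\delta<\theta$, condition (ii) will follow from
$$\varphi(X(\sigma))\le2\sigma,\qquad\varphi(X):=\frac\theta2+\theta\sqrt{\mu^2X^2+\tfrac14}-\mu X.\tag{17}$$
The function $\varphi$ is convex and decreasing, with $\varphi(0)=\theta$ and $\varphi(X(0))=0$. Therefore $\varphi(X(0)/4)\le3\theta/4<1/2$.

We also claim that $\varphi(-\nu)\le2$. This quantity increases with $\mu$, since $\theta$ does, so take $\mu=1$ and regard it as a function of $b$. It equals $2$ at $b=1/2$. On $[1/2,15/29]$ we have $0<\theta'\le0.57$, $\nu'\le-0.65$, $\theta\ge0.618$ and $0.98\le\nu\le1$. Its derivative is
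$$\theta'\Big(\frac12+\sqrt{\nu^2+\tfrac14}\Big)+\nu'\Big(1+\frac{\theta\nu}{\sqrt{\nu^2+1/4}}\Big)\le0.57\cdot1.62-0.65\cdot1.5<0,$$
which proves the claim.

Let $L_0$ be the tangent of $X$ at $0$. By (9) and (10),
$$X'(0)=-\frac1b-\frac{2\epsilon(1+b)}{b(1-b)^3}\ge-3,\qquad\nu_+\ge0.95,\qquad1\le X(0)\le\frac{29}{28}.$$
So both $L_0(1/4)$ and $L_1(1/4)$ are at least $X(0)/4$. The convex function $\varphi(L_0(\sigma))-2\sigma$ is thus nonpositive at both ends of $[0,1/4]$. The same holds for $\varphi(L_1(\sigma))-2\sigma$ on $[1/4,1]$. Since $X\ge L_0$ and $X\ge L_1$, (17) follows.

*Part (b), sharpness.* With blocks of size $s$, let $A=G^{1/2}$, where
$$G=\begin{pmatrix}I&\theta I&0\\\theta I&I&0\\0&0&I\end{pmatrix},\qquad x=(\mathbf 1,0,0),\qquad x(0)=(0,\theta\mathbf 1,0).$$
Then $\delta_{3s}=\theta$ and $A^Tc(0)=((1-\theta^2)\mathbf 1,0,0)$. As long as the iterates equal $x(0)$, we have $p(k)=\pi_kc(0)$, where $\pi_0=1/2$ and $\pi_k=b\pi_{k-1}+1/2$. Since $0<\pi_k<X(0)$, the first block of
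$$z(k+1)=\big(\mu\pi_k(1-\theta^2)\mathbf 1,\;\theta\mathbf 1,\;0\big)$$
is strictly smaller than the second. Hence $x(k+1)=x(0)$. ∎

### F. Proof of Theorem 3

Write $g(k)=A^Tc(k)$. For $k\ge1$, the least squares step gives $g(k)_{S(k)}=0$.

*Part (a).* Put $\bar x(k)=x_{S\setminus S(k)}$, $a_k=\|\bar x(k)\|_2$ and $\ell(k)=x(k)+g(k)-x_S$. With $T=S(k)$,
$$h(k)=\bar x(k)-\ell(k)_T,\qquad g(k)=\bar x(k)+\ell(k)_{\overline T}.\tag{18}$$
For $U\supseteq S\cup T$ with $|U|\le3s$, we claim that
$$\|\ell(k)_U\|_2\le\frac{\delta a_k}{\sqrt{1-\delta^2}}+C\|e'\|_2,\qquad\|\ell(k)_{U\setminus T}\|_2\le\delta a_k+C\|e'\|_2.\tag{19}$$
For fixed $T$, $\ell(k)$ is linear in $(x_S,e')$, so the two contributions can be estimated separately. If $e'=0$, then $\ell(k)=Eh(k)$ and
$$\|\ell(k)_U\|_2^2\le\delta^2\big(a_k^2+\|\ell(k)_T\|_2^2\big),$$
which gives both bounds. If $x_S=0$, then $\|x(k)\|_2\le\|e'\|_2/\sqrt{1-\delta}$ and $\|g(k)_U\|_2\le\sqrt{1+\delta}\,\|e'\|_2$. This proves (19).

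By (3) and (18),
$$z(k+1)=\Big[x_S+\epsilon\sum_{i=1}^{k-1}b^{k-1-i}\bar x(i)\Big]+\eta,$$
where
$$\eta=\ell(k)+\epsilon\sum_{i=1}^{k-1}b^{k-1-i}\ell(i)_{\overline{S(i)}}-\frac{1-b}2b^{k-1}g(0).$$
The bracket vanishes off $S$, and its entry at $j\in S$ is $x_j$ times a number at least $\chi$. Comparing $z(k+1)$ on $S\setminus S(k+1)$ and on $S(k+1)\setminus S$ gives $\chi a_{k+1}\le\sqrt2\,\|\eta_{S\cup S(k+1)}\|_2$. By (19),
$$a_{k+1}\le\alpha_1a_k+\alpha_2\sum_{i=1}^{k-1}b^{k-1-i}a_i+C\big(b^k\|h(0)\|_2+\|e'\|_2\big),$$
where $\alpha_1=\sqrt2\delta/(\chi\sqrt{1-\delta^2})$ and $\alpha_2=\sqrt2\delta|\epsilon|/\chi$. The same comparison for $z(1)=x_S-h(0)+g(0)/2$ gives $a_1\le C(\|h(0)\|_2+\|e'\|_2)$.

Condition (8) says that $\alpha_1+\alpha_2/(1-b)<1$. Choose $r\in(b,1)$ with $\alpha_1+\alpha_2/(r-b)<r$. Induction gives $a_k\le C'(r^k\|h(0)\|_2+\|e'\|_2)$ for a large enough $C'$. Then (18) and (19) give (6).

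*Part (b).* Let $w(k)=A^T(p(k)-c(k))$. For $k\ge1$, ADP satisfies
$$z(k+1)=x(k)+g(k)+w(k),\qquad w(k+1)=bw(k)+\epsilon g(k),\tag{20}$$
with $w(1)=-\frac{1-b}2g(0)$. We construct a periodic orbit of (20) and then make it reachable from zero. All $O(\gamma^2)$ terms below are uniform in the period $N\ge6$.

*Step 1: the matrix.* Let $\Omega=\{0,1\}^{\mathbb Z_N}$, $d=2^{N-2}$ and
$$F_k=\{\varsigma\in\Omega:\varsigma_{k-1}=0,\ \varsigma_k=1\},\qquad\phi_k=1_{F_k}-\tfrac141_\Omega\qquad(k\in\mathbb Z_N).$$
Then $|F_k|=d$ and $F_k\cap F_{k+1}=\emptyset$. The number $\langle\phi_j,\phi_k\rangle/d$ equals $3/4$ for $j=k$, equals $-1/4$ for $j=k\pm1$, and vanishes otherwise. Set
$$\omega=1-3\gamma,\qquad\alpha=\frac{2\gamma\omega}{1-\gamma},\qquad\lambda=(4+\gamma)\alpha,\qquad\ell_k=\alpha\big((1+\gamma)\phi_{k+1}-(5+\gamma)\phi_k\big).$$
The vector $\ell_k$ equals $-\lambda$ on $F_k$, $(2+\gamma)\alpha$ on $F_{k+1}$ and $\alpha$ elsewhere. The nonzero values of $C_{jk}=\lambda\langle1_{F_j},\ell_k\rangle/d$ are
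$$C_{k-1,k}=\tfrac{5+\gamma}4\lambda\alpha,\qquad C_{kk}=-\lambda^2,\qquad C_{k+1,k}=(2+\gamma)\lambda\alpha,\qquad C_{k+2,k}=-\tfrac{1+\gamma}4\lambda\alpha.$$

Let $S_0$ be a union of $N$ new disjoint blocks $P_k$ of size $d$. Define $V:\mathbb R^{S_0}\to\mathbb R^{S_0}$ and $H:\mathbb R^{S_0}\to\mathbb R^\Omega$ by
$$V1_{P_k}=1_{P_k}+\sum_jC_{jk}1_{P_j},\qquad H1_{P_k}=\ell_k,$$
with $V=I$ and $H=0$ on the orthogonal complement of the vectors $1_{P_k}$. On $I_0=S_0\cup\Omega$, put
$$G_0=\begin{pmatrix}V^{-T}V^{-1}&V^{-T}H^T\\HV^{-1}&I\end{pmatrix}.$$
We have $\|V-I\|=O(\gamma^2)$ and $\|H\|\le\alpha(6+2\gamma)\sqrt{5/4}$. Hence, for small $\gamma$,
$$\|G_0-I\|\le6\sqrt5\,\gamma+O(\gamma^2)<14\gamma.$$

*Step 2: the orbit.* Let
$$x^\circ=(1-\lambda^2)1_{S_0},\qquad T_k=(S_0\setminus P_k)\cup F_k,\qquad h_k=(V1_{P_k},\lambda1_{F_k}),\qquad x_k=x^\circ-h_k.$$
Since $1_{P_k}+\lambda H^T1_{F_k}=V^T1_{P_k}$,
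$$g_k:=G_0h_k=(1_{P_k},\;\ell_k+\lambda1_{F_k}).$$
The vector $x_k$ is supported on $T_k$, and $g_k$ vanishes there. So $x_k$ is the least squares solution on $T_k$ for the signal $x^\circ$. Using $\epsilon\alpha=(1-b)\omega$, one checks that the strictly positive vectors
$$w_k=\Big(\epsilon\sum_{i\ge1}b^{i-1}1_{P_{k-i}},\ \ \omega(1_\Omega+\gamma1_{F_k})\Big)$$
satisfy $w_{k+1}=bw_k+\epsilon g_k$.

Put $z_{k+1}=x_k+g_k+w_k$. Up to $O(\gamma^2)$, its entries are $1+\gamma$ on $F_{k+1}$, $1-10\gamma$ on $F_k$ and $1-\gamma$ on the rest of $\Omega$. On $P_j$ they equal $1-\lambda^2-C_{jk}$ plus the value of $w_k$ on $P_j$. For small $\gamma$ there are three cases.

- If $j=k-1$, then $w_k\ge\epsilon>C_{jk}$ on $P_j$.
- If $j\ne k\pm1$, then $w_k>0\ge C_{jk}$ on $P_j$.
- If $j=k+1$, then $w_k=\epsilon b^{N-2}/(1-b^N)<C_{jk}$ on $P_j$, once $N$ is large in terms of $\gamma$.

Fix such $\gamma$ and $N$. All entries of $z_{k+1}$ are positive. They lie strictly above $1-\lambda^2$ on $T_{k+1}$ and strictly below it elsewhere. Thus the orbit obeys the selection rule of ADP with a positive margin.

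*Step 3: starting from zero.* Add a set $J$ of $4d$ coordinates and one more coordinate $*$. For large $L$, let
$$s=(N+4)d+1,\qquad x=(x^\circ,L1_J,L^2),\qquad G=\begin{pmatrix}G_0&B&a\\B^T&I&a'\\a^T&a'^T&1\end{pmatrix}.$$
Here $B=G_0(\hat x-x^\circ)1_J^T/(4dL)$ with $\hat x=z_2-w_2/b$. The vectors $a$ and $a'$ are determined by
$$(Gx)_{I_0}=-\frac{2w_2}{b(1-b)},\qquad(Gx)_J=0.$$
As $L\to\infty$, we have $B,a'=O(L^{-1})$ and $a=O(L^{-2})$. Thus $\|G-I\|<14\gamma$ for large $L$, and we take $A=G^{1/2}$.

Start at $x(0)=0$. The vector $z(1)=Gx/2$ has exactly $s$ nonzero entries, so $S(1)=I_0\cup\{*\}$. Also
$$w(1)=\Big(w_2/b,\ 0,\ -\tfrac{1-b}2L^2+O(1)\Big).$$
The normal equations give $x(1)_{I_0}=\hat x+o(1)$, $x(1)_*=L^2+O(1)$ and $g(1)=(0,L1_J+o(1),0)$. Consequently $z(2)_{I_0}=z_2+o(1)$ and $w(2)_{I_0}=w_2$, while the entries of $z(2)$ on $J\cup\{*\}$ tend to infinity. Hence $S(2)=T_2\cup J\cup\{*\}$.

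Suppose that $S(i)=T_i\cup J\cup\{*\}$ for $2\le i\le k$. Off $S(i)$, the error $h(i)$ equals $(1-\lambda^2)1_{P_i}$. On $S(i)$ it is determined by $(Gh(i))_{S(i)}=0$. Only $N$ such systems occur, and $G\to G_0\oplus I$, so
$$h(i)=(h_i,0,0)+o(1),\qquad g(i)=(g_i,0,0)+o(1)$$
uniformly in $i$. Summing the geometric series in (20) gives $z(k+1)_{I_0}=z_{k+1}+o(1)$, uniformly in $k$. The entries of $z(k+1)$ on $J$ are at least $L-o(1)$, and the entry at $*$ is at least $L^2/2-O(1)$.

For one sufficiently large $L$, the margin from Step 2 therefore gives $S(k+1)=T_{k+1}\cup J\cup\{*\}$ at every step. ADP always misses a block of the true support. ∎

### G. Proof of Corollary 1

For the stated $k$, (7) gives $\|x-x(k)\|_2<x_{\min}$. Hence $S\subseteq S(k)$, and both sets have $s$ elements. ∎
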